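\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage[round]{natbib}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\El}{\mathcal{E}}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\numberwithin{equation}{section}

\begin{document}

\title{The Range of Spearman's Rho for Elliptical Copulas\\ in Dimension Three and Higher}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $d\geq 3$ and correlation parameter $\varrho\in(0,1)$, we determine the values of Spearman's rho on the bivariate margins of nonsingular $d$-variate elliptical copulas. They fill the interval from Kendall's tau (excluded) to the value obtained from the uniform distribution on the sphere. In particular, Spearman's rho of an elliptical distribution with unimodal margins is at most $\varrho$; without unimodality this fails for every $\varrho<1/3$. We also find the range of a measure of concordance introduced by Meyer and the infimum of Gini's gamma, and we show that Blomqvist's beta is the only measure of concordance of integral type that does not depend on the radial distribution.
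\end{abstract}

\section{Introduction}

\citet{Meyer} expresses five measures of concordance of the bivariate normal copula through its parameter $\varrho$: Blomqvist's beta, Kendall's tau, Spearman's rho, Gini's gamma, and a new measure $\tilde{\gamma}$. He points out that the first two formulas hold for all elliptical copulas \citep{LMS}, whereas the third does not \citep{HL}. This raises a quantitative question. If $\varrho$ is kept fixed and the radial distribution is free, how far can such a measure move, and which distributions are extremal?

The closest result known to us is due to \citet{HV}: among scale mixtures of normal distributions, the normal distribution has the largest Spearman's rho in absolute value. These mixtures are the elliptical distributions that extend to every dimension. In a fixed dimension the normal value is no longer an upper bound. In the other direction, \citet{CG} proved that Spearman's rho is at least Kendall's tau under a condition of positive dependence. That condition is not available here, since Student copulas with small $\varrho>0$ are not even positively quadrant dependent, cf.\ \citet{AGR}. The region covered by the two coefficients over all copulas was found by \citet{SPT}.

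Our main result, Theorem \ref{thm_spearman}, gives the exact range of Spearman's rho in each dimension $d\geq 3$. The maximum is attained precisely for constant radius, and the bound of \citet{HV} is the limiting case $d\to\infty$. The restriction to $d\geq 3$ is necessary. We will also determine the range of $\tilde{\gamma}$ for all $d\geq 2$ and the infimum of Gini's gamma, characterize Blomqvist's beta, and derive sharp bounds on the probability that a random triangle is acute. We do not determine the supremum of Gini's gamma, and for $d=2$ we obtain that of Spearman's rho only for special values of $\varrho$. Proofs are collected in the appendix.

For background on copulas see \citet{Nelsen}. Probabilities and expectations are written $\PP$ and $\EE$, and primes on random variables denote independent copies.


\section{Definition and basic properties}
\label{sec_basic}

Let $d\geq 2$, let $(S_1,\ldots,S_d)$ be uniformly distributed on the unit sphere of $\RR^d$, and let $R>0$ be an independent random variable. Put
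\begin{equation}
\xi := S_1, \qquad \eta := \varrho S_1+\sqrt{1-\varrho^2}\,S_2, \qquad (X,Y) := R\cdot(\xi,\eta).
\label{eq_model}
\end{equation}
We denote by $\El_d(\varrho)$ the set of copulas of $(X,Y)$ as the distribution of $R$ varies, and by $C_d$ the member with constant $R$. Thus $\El_d(\varrho)$ consists of the bivariate margins with parameter $\varrho$ of $d$-variate elliptical copulas with nonsingular correlation matrix. Taking independent standard normal $S_1,S_2$ instead defines $\El_\infty(\varrho)$ and the normal copula $C_\infty$. We have
\begin{equation}
\El_2(\varrho)\supset\El_3(\varrho)\supset\cdots\supset\El_\infty(\varrho),
\qquad \lim_{d\to\infty}C_d=C_\infty.
\label{eq_nested}
\end{equation}

The first classes have simple descriptions in terms of the rotation invariant planar vector
\[
Z := R\cdot(S_1,S_2).
\]
The class $\El_2(\varrho)$ contains all bivariate elliptical copulas with parameter $\varrho$. For $d=3$, $S_1$ is uniform on $[-1,1]$. Since the distribution of $X$ determines that of $Z$, Khintchine's theorem shows that $\El_3(\varrho)$ corresponds exactly to the bivariate elliptical distributions with \emph{unimodal marginal density}. For $d=4$, $(S_1,S_2)$ is uniform on the disc, so $\El_4(\varrho)$ corresponds to the vectors $Z$ with a \emph{radially nonincreasing density}. For $3\leq d<\infty$ the density of $(\xi,\eta)$ is
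\begin{equation}
f_d(x,y;\varrho) = \frac{d-2}{2\pi\sqrt{1-\varrho^2}}
\left(1-\frac{x^2-2\varrho xy+y^2}{1-\varrho^2}\right)_+^{(d-4)/2},
\label{eq_density}
\end{equation}
where $t_+^b$ means $t^b$ for $t>0$ and $0$ otherwise.

Let $M$, $W$ and $\Pi$ be the upper and lower Fr\'echet bounds and the independence copula. Let $\mu$ be a Borel measure on $(0,1)^2$, invariant under the eight symmetries of the square, with $\int (M-W)\,d\mu=2$. We call
\begin{equation}
\kappa_\mu(C) := \int (C-\Pi)\;d\mu
\label{eq_kappa}
\end{equation}
a measure of concordance of \emph{integral type}, cf.\ \citet{EMT}. It satisfies $\kappa_\mu(M)=1$ and $\kappa_\mu(W)=-1$. Spearman's rho $\varrho_S$ belongs to $12$ times Lebesgue measure, and Blomqvist's beta to mass $4$ at $(\frac12,\frac12)$. Spreading mass $4$ uniformly over each diagonal gives Gini's gamma $\gamma$. Doing so on the two lines $u=\frac12$ and $v=\frac12$ gives Meyer's $\tilde{\gamma}$.

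All these measures change sign with $\varrho$. From now on we assume $0<\varrho<1$ and write
\[
\alpha := \arccos(\varrho), \qquad \tau := \frac{2}{\pi}\arcsin(\varrho) = 1-\frac{2\alpha}{\pi} = \EE(\sgn(\xi\eta)).
\]
This $\tau$ is the common value of Kendall's tau and Blomqvist's beta on $\El_2(\varrho)$.

We will need one family of examples. Let $H(x):=2\PP(X\leq x)-1$, and take $R=\exp(\lambda G)$ with $G$ standard normal and $\lambda\geq 0$. The copula depends continuously on $\lambda$. As $\lambda\to\infty$,
\[
(H(X),H(Y))\longrightarrow \Phi(G)\cdot(\sgn\xi,\sgn\eta)
\]
almost surely, $\Phi$ being the distribution function of $G$. Hence the copula tends to $\frac{1+\tau}{2}M+\frac{1-\tau}{2}W$; \citet{MNS} obtain this limit for Student copulas. Dominated convergence in (\ref{eq_kappa}) shows, for $2\leq d\leq\infty$:
\begin{equation}
\text{on $\El_d(\varrho)$, $\kappa_\mu$ comes arbitrarily close to $\tau$.}
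\label{eq_path}
\end{equation}
By continuity it also takes every value strictly between $\tau$ and $\kappa_\mu(C_d)$.


\section{Formulas}
\label{sec_formulas}

Hoeffding's covariance identity gives
\begin{equation}
\varrho_S = 3\,\EE\left(H(X)H(Y)\right), \qquad
\tilde{\gamma} = 2\,\EE\left(H(X)\sgn Y\right).
\label{eq_hoeffding}
\end{equation}
Our lower bounds for $\varrho_S$ and $\gamma$ come from two geometric formulas. Let $A_1,A_2,A_3$ be the angles of the triangle $Z,Z',Z''$, which is almost surely nondegenerate, and let $[t]_\tau:=\max(-\tau,\min(t,\tau))$. Then
\begin{align}
\varrho_S & = \EE\left(\sum_{i=1}^3 \left[1-\frac{2A_i}{\pi}\right]_\tau\right),\label{eq_triangle}\\
\gamma & = \frac{4}{\pi}\int_{\alpha/2}^{(\pi-\alpha)/2} \PP\left(|X'|<|Z|\sin\theta\right)\;d\theta.\label{eq_gini}
\end{align}
Both are proved in Section \ref{proof_formulas}.

For the upper bound we compare $\varrho_S$ with $\varrho$. Let $3\leq d<\infty$. On bounded odd functions we define the symmetric bilinear form
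\begin{equation}
Q(h,k) := \varrho\,\EE\left(h(\xi)k(\xi)\right)-\EE\left(h(\xi)k(\eta)\right).
\label{eq_Q}
\end{equation}
For $q>0$ put $H_q(x):=2\PP(\xi\leq qx)-1$. Then $H(Rx)=\EE(H_{R/R'}(x)\,|\,R)$. Since $\EE(H(X)^2)=\frac13$, we obtain from (\ref{eq_hoeffding})
\begin{equation}
\varrho-\varrho_S = 3\,\EE\,Q\left(H(R\,\cdot),H(R\,\cdot)\right)
= 3\,\EE\,Q\left(H_{R/R'},H_{R/R''}\right).
\label{eq_gap}
\end{equation}
If $h''$ and $k''$ are finite signed measures, as is the case for the functions $H_q$, then
\begin{equation}
Q(h,k) = \int_0^1 \frac{\min(\varrho,r)-\varrho r}{d(d+2)}
\iint_{\RR^2} f_{d+4}(x,y;r)\;h''(dx)\;k''(dy)\;dr.
\label{eq_green}
\end{equation}
In Section \ref{proof_green} we derive (\ref{eq_green}) from the differential equation of \citet{Plackett}.


\section{Bounds}
\label{sec_bounds}

\begin{theorem}
Let $0<\varrho<1$ and $3\leq d\leq\infty$. The values of Spearman's rho on $\El_d(\varrho)$ are exactly the numbers satisfying
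\[
\frac{2}{\pi}\arcsin(\varrho) < \varrho_S \leq \varrho_S(C_d).
\]
For finite $d$ the upper bound is attained if and only if $R$ is constant. The lower bound holds on all of $\El_2(\varrho)$.
\label{thm_spearman}
\end{theorem}

The proof is given in Section \ref{proof_spearman}. Since $C_3$ is the copula of a vector with uniform margins, $\varrho_S(C_3)=\varrho$. For elliptical distributions with unimodal margins and $0<\tau<1$, the attainable pairs of Kendall's tau and Spearman's rho are therefore those with
\begin{equation}
\tau<\varrho_S\leq\sin\left(\frac{\pi\tau}{2}\right).
\label{eq_region}
\end{equation}
In particular, (\ref{eq_region}) is a constraint, in terms of ranks only, on every positively correlated pair in a nonsingular elliptical copula model of three or more variables. The theorem also shows that $\varrho_S(C_d)$ decreases strictly in $d\geq 3$, because $C_{d+1}$ arises in $\El_d(\varrho)$ from a nonconstant radius.

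Dimension two is an exception, as the next theorem shows (cf.\ Section \ref{proof_two}).

\begin{theorem}
Let $0<\varrho<1$. Then $C_2$ does not maximize Spearman's rho on $\El_2(\varrho)$. If $\varrho<1/3$, some copula in $\El_2(\varrho)$ has $\varrho_S>\varrho$. If $\varrho=\cos(\pi/n)$ with an integer $n\geq 3$, the range of Spearman's rho on $\El_2(\varrho)$ is $(\tau,\varrho]$.
\label{thm_two}
\end{theorem}

For Meyer's measure there is no such exception:

\begin{theorem}
Let $0<\varrho<1$ and $2\leq d\leq\infty$. The range of $\tilde{\gamma}$ on $\El_d(\varrho)$ is $(\tau,\tilde{\gamma}(C_d)]$. For finite $d$ the upper bound is attained if and only if $R$ is constant.
\label{thm_tilde}
\end{theorem}

A proof can be found in Section \ref{proof_tilde}. Table \ref{table_values} lists some values in closed form. For $\varrho_S(C_2)$ cf.\ \citet{HL}, and for the last row cf.\ \citet{Meyer}. The row $d=5$ is a moment computation with $H_1(x)=(3x-x^3)/2$ on $[-1,1]$.

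\begin{table}[htbp]
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ccc}
\hline
$d$ & $\varrho_S(C_d)$ & $\tilde{\gamma}(C_d)$\\
\hline
$2$ & $(3\tau-\tau^3)/2$ & $2\tau-\tau^2$\\
$3$ & $\varrho$ & $\varrho$\\
$5$ & $(69\varrho+\varrho^3)/70$ & $(15\varrho+\varrho^3)/16$\\
$\infty$ & $\frac{6}{\pi}\arcsin(\varrho/2)$ & $\frac{4}{\pi}\arcsin(\varrho/\sqrt{2})$\\
\hline
\end{tabular}
\end{center}
\caption{All entries except $\varrho_S(C_2)$ are maxima over $\El_d(\varrho)$}
\label{table_values}
\end{table}

Gini's gamma has the same infimum. In contrast to the other two formulas, however, its formula for the normal copula is not an upper bound for normal scale mixtures (cf.\ Section \ref{proof_gini}).

\begin{theorem}
Let $0<\varrho<1$. On $\El_2(\varrho)$ we have $\gamma\geq\tau$, with equality if and only if $|Z|$ is constant. The infimum of $\gamma$ on $\El_d(\varrho)$ is $\tau$ for all $2\leq d\leq\infty$. Some copula in $\El_\infty(\varrho)$ has $\gamma>\gamma(C_\infty)$.
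\label{thm_gini}
\end{theorem}


\section{Invariant measures of concordance}
\label{sec_invariant}

One might hope that another choice of $\mu$ in (\ref{eq_kappa}) removes the dependence on the radial distribution. The following theorem, proved in Section \ref{proof_invariant}, rules this out already for normal scale mixtures. Kendall's tau is quadratic in the copula and is not covered by the statement.

\begin{theorem}
Let $\kappa_\mu$ be a measure of concordance of integral type other than Blomqvist's beta. Then $\kappa_\mu$ is nonconstant on $\El_\infty(\varrho)$ for all $\varrho<1$ sufficiently close to $1$.
\label{thm_invariant}
\end{theorem}


\section{Random triangles}
\label{sec_triangles}

Lines are null sets for $Z$, so right triangles occur with probability zero. Dividing (\ref{eq_triangle}) by $\tau$ and using bounded convergence, we find for a fixed distribution of $Z$
\[
\lim_{\varrho\to 0^+}\frac{\varrho_S}{\tau} = 1+2\,\PP\left(\text{the triangle $Z,Z',Z''$ is acute}\right).
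\]
Theorem \ref{thm_spearman} therefore bounds the probability that three independent points from a rotation invariant planar distribution form an acute triangle. If the marginal density is unimodal ($d=3$), this probability is at most
\[
\frac{\pi}{4}-\frac12\approx 0.2854,
\]
which is attained by the density $\frac{1}{2\pi}(1-|z|^2)_+^{-1/2}$. Among radially nonincreasing densities ($d=4$) it is maximized by the uniform distribution on a disc. The value there is Woolhouse's $4/\pi^2-1/8\approx 0.2803$, cf.\ \citet{Hall}.


\begin{appendix}
\section{Proofs}
\label{sec_proofs}

\subsection{Proof of (\ref{eq_triangle}) and (\ref{eq_gini})}
\label{proof_formulas}

The variables $X$ and $Y$ are the projections of $Z$ onto two unit vectors enclosing the angle $\alpha$. By (\ref{eq_hoeffding}),
\[
\varrho_S = 3\,\EE\left(\sgn(X-X')\sgn(Y-Y'')\right).
\]
For $\Theta$ uniform on $[0,2\pi]$ we have
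\[
\Lambda(t) := \EE\left(\sgn\cos(\Theta)\cdot\sgn\cos(\Theta+t)\right) = 1-\frac{2}{\pi}\operatorname{dist}(t,2\pi\mathbb{Z}).
\]
The distribution of $(Z,Z',Z'')$ is invariant under simultaneous rotations and reflections. Averaging over them replaces the product of signs by
\[
\frac12\left(\Lambda(\alpha+A_1)+\Lambda(\alpha-A_1)\right),
\]
where $A_1$ is the angle at $Z$. This equals $\tau$ for $A_1\leq\alpha$, equals $-\tau$ for $A_1\geq\pi-\alpha$, and equals $1-2A_1/\pi$ in between. The three angles are identically distributed, so (\ref{eq_triangle}) follows.

Next fix $x\geq 0$. On the circle of radius $|Z|$, the events $X>x$ and $Y>x$ are arcs of angle $2\arccos\min(1,x/|Z|)$ whose centres are $\alpha$ apart. Hence
\begin{equation}
\PP\left(Y\leq x<X\,\big|\,|Z|\right)
= \frac{1}{\pi}\min\left(\arccos\min\left(1,\frac{|x|}{|Z|}\right),\frac{\alpha}{2}\right).
\label{eq_arc}
\end{equation}
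This holds for all $\alpha\in(0,\pi)$, and by symmetry also for $x<0$. We conclude that
\[
\int_0^1 C(u,u)\;du = \frac12-\PP(Y\leq X'<X)
= \frac12-\frac1\pi\int_0^{\alpha/2}\PP\left(|X'|<|Z|\cos\theta\right)\;d\theta.
\]
The copula $C^-$ of $(X,-Y)$ belongs to the angle $\pi-\alpha$, and $\gamma=4\int_0^1 (C(u,u)-C^-(u,u))\,du$. Substituting $\pi/2-\theta$ for $\theta$ gives (\ref{eq_gini}).

\subsection{Proof of (\ref{eq_green})}
\label{proof_green}

We write $\EE_d$ to indicate the dimension of the sphere. For standard normal $G_1,G_2$ with correlation $\varrho$ and polynomials $h,k$, Plackett's equation and integration by parts give
\[
\frac{d}{d\varrho}\,\EE\left(h(G_1)k(G_2)\right) = \EE\left(h'(G_1)k'(G_2)\right).
\]
The pair $(G_1,G_2)$ is of the form (\ref{eq_model}) with $R$ a chi variable $\chi_d$, and $\EE(\chi_d^{j+2})=d\cdot\EE(\chi_{d+2}^j)$. For monomials, and hence for polynomials, this yields
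\begin{equation}
\frac{d}{d\varrho}\,\EE_d\left(h(\xi)k(\eta)\right) = \frac1d\,\EE_{d+2}\left(h'(\xi)k'(\eta)\right).
\label{eq_plackett}
\end{equation}
By polynomial approximation on $[-1,1]$, (\ref{eq_plackett}) holds for smooth $h,k$.

Let $h,k$ be smooth and odd, and put $\Gamma(\varrho):=\EE_d(h(\xi)k(\eta))$. Then $\Gamma(0)=0$, so
\[
Q(h,k)=\varrho\,\Gamma(1)-\Gamma(\varrho)=\int_0^1\left(\min(\varrho,r)-\varrho r\right)\Gamma''(r)\;dr.
\]
Two applications of (\ref{eq_plackett}) give (\ref{eq_green}). In general we convolve $h$ and $k$ with an even mollifier. The functions converge uniformly, and their second derivatives converge weakly with bounded total variation. Since $f_{d+4}(\cdot,\cdot;r)$ is continuous, compactly supported and bounded by a multiple of $(1-r^2)^{-1/2}$, we may pass to the limit.

\subsection{Proof of Theorem \ref{thm_spearman}}
\label{proof_spearman}

By (\ref{eq_path}) and the sentence following it, only the two inequalities and the case of equality need proof. By (\ref{eq_nested}) we may assume $d<\infty$.

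\paragraph{The lower bound.}
The numbers $t_i:=1-2A_i/\pi$ lie in $(-1,1)$ and have sum $1$. If all are positive, then $\sum_i\min(t_i,\tau)>\tau$. If, say, $t_3\leq 0$, then $t_1,t_2\in(|t_3|,1)$ and $t_1+t_2=1+|t_3|$. Concavity gives
\[
\min(t_1,\tau)+\min(t_2,\tau)\geq\tau+\min(|t_3|,\tau),
\]
that is, $\sum_i[t_i]_\tau\geq\tau$. Acute triangles have positive probability: take nearly equal radii and nearly equally spaced directions. Hence (\ref{eq_triangle}) gives $\varrho_S>\tau$ for every $d\geq 2$.

\paragraph{The upper bound for $d=3$.}
Here $H_q(x)=\max(-1,\min(qx,1))$, so $H_q''$ has mass $q$ at $-1/q$ and mass $-q$ at $1/q$. For $h=H_{q_1}$ and $k=H_{q_2}$ the inner integral in (\ref{eq_green}) is
\[
2q_1q_2\left(f_7(x,y;r)-f_7(x,-y;r)\right), \qquad x=\frac{1}{q_1},\quad y=\frac{1}{q_2}.
\]
By (\ref{eq_density}) it is nonnegative, and (\ref{eq_gap}) gives $\varrho_S\leq\varrho=\varrho_S(C_3)$. If $q_1,q_2>1$, it is positive for $r$ near $xy$, because for $r=xy$
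\[
1-r^2-x^2-y^2+2rxy=(1-x^2)(1-y^2)>0.
\]
If $R$ is not constant, then $\PP(R>R',R>R'')>0$, and so $\varrho_S<\varrho$.

\paragraph{The upper bound for $d\geq 4$.}
We first note that $Q$ is positive semidefinite. For odd Lipschitz functions $h$, exchangeability and $\EE(\eta\,|\,\xi)=\varrho\xi$ give the ground state representation
\[
Q(h,h)=\frac12\,\EE\left(\xi\eta\left(\frac{h(\xi)}{\xi}-\frac{h(\eta)}{\eta}\right)^2\right).
\]
The square depends only on $|\xi|$ and $|\eta|$. For $d\geq 4$ and $xy>0$ we have $f_d(x,y;\varrho)\geq f_d(x,-y;\varrho)$. Hence $Q(h,h)\geq 0$, and this extends to bounded odd $h$ by approximation in $L^2$.

Below we will prove that
\begin{equation}
Q(H_q,H_1)+Q(H_{1/q},H_1)>2\,Q(H_1,H_1)\qquad\text{for } q\neq 1.
\label{eq_key}
\end{equation}
Given this, we expand $Q(h-H_1,h-H_1)\geq 0$ for $h=H(R\,\cdot)$ and use (\ref{eq_gap}):
\begin{align*}
\frac{\varrho-\varrho_S}{3}
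& \geq 2\,\EE\,Q(H(R\,\cdot),H_1)-Q(H_1,H_1)\\
& = \EE\left(Q(H_{R/R'},H_1)+Q(H_{R'/R},H_1)\right)-Q(H_1,H_1)\\
& \geq Q(H_1,H_1)=\frac{\varrho-\varrho_S(C_d)}{3}.
\end{align*}
The last inequality is strict unless $R=R'$ almost surely, i.e., unless $R$ is constant. This is the assertion.

To prove (\ref{eq_key}) we fix $r\in(0,1)$ and study the inner integral in (\ref{eq_green}). For $x,y\in\RR^n$ put
\[
B(x,y) := 1-|x|^2-\frac{|y-rx|^2}{1-r^2} = 1-|y|^2-\frac{|x-ry|^2}{1-r^2}.
\]
For $a\geq-\frac12$ and $b>0$ we define a function of $s=|x|^2$ by
\[
N_{n,a,b}(s) := \int_{\{y\in\RR^n:\,|y|<1\}} \left(1-|y|^2\right)^a B(x,y)_+^b\;dy.
\]
It is positive for $s<1$ and zero for $s\geq 1$.

We use the classical passage from dimension $n$ to $n+2$. The first coordinate $\xi$ of a uniform point on the sphere satisfies $\EE_n(\xi F(\xi))=\frac1n\EE_{n+2}(F'(\xi))$ for $n\geq 1$ and Lipschitz $F$, by integration by parts. The unit spheres of $\RR^{n+2}$ and $\RR^n$ have area ratio $2\pi/n$. For $x=(x_1,0,\ldots,0)$ and fixed $|y|$, $B$ is affine in $y_1$ with slope $2rx_1/(1-r^2)$. Polar coordinates therefore give, for $b>1$,
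\begin{equation}
\int_{\{y\in\RR^n:\,|y|<1\}} y_1\left(1-|y|^2\right)^a B(x,y)_+^b\;dy
= \frac{b\,r\,x_1}{\pi(1-r^2)}\;N_{n+2,a,b-1}(x_1^2).
\label{eq_walk}
\end{equation}

\begin{lemma}
If $b>0$, and $a\geq 0$ or $a=-\frac12$, then $N_{n,a,b}(s)/(1-s)^b$ is nonincreasing on $(0,1)$.
\label{lem_monotone}
\end{lemma}

\noindent\emph{Proof.} For $a\geq 0$ the quotient equals
\[
\int_{\RR^n}\left(1-|y|^2\right)_+^a\left(1-\frac{|y-rx|^2}{(1-r^2)(1-s)}\right)_+^b dy.
\]
This is a convolution of two radially nonincreasing functions, evaluated at distance $r\sqrt{s}$ from the origin. Such a convolution is radially nonincreasing, as one sees by writing both functions as mixtures of indicators of balls. Moreover, the second function decreases pointwise as $s$ increases. The claim follows.

For $a=-\frac12$ put $A:=1-|y|^2$, so that $B\leq A$. A beta integral gives
\[
A^{-1/2}B_+^b = c\int_0^1 t^{-1/2}\,(B-tA)_+^{b-1/2}\;dt
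\]
for $A>0$, with a constant $c>0$. For $A\leq 0$ the right hand side vanishes. Completing the square in $y$, we find
\[
B-tA=(1-t)\left(1-\frac{s}{s_t}\right)-\frac{s_t}{1-r^2}\left|y-\frac{rx}{s_t}\right|^2,
\qquad s_t:=1-t(1-r^2).
\]
Integration over $y\in\RR^n$ yields
\begin{equation}
N_{n,-1/2,b}(s)=\int_0^1 c(t)\,(s_t-s)_+^{b+(n-1)/2}\;dt
\label{eq_mixture}
\end{equation}
with a positive integrable function $c(t)$. Since $s_t\leq 1$, the quotient $(s_t-s)_+/(1-s)$ is nonincreasing in $s$. This proves the lemma.

\begin{lemma}
Let $d\geq 4$, $a:=(d-5)/2$, $b:=a+\frac32$ and $N:=N_{3,a,b}$. Then $N$ is continuously differentiable on $(0,\infty)$, and $-N'(s)/(1-s)^a$ is positive and nonincreasing on $(0,1)$.
\label{lem_derivative}
\end{lemma}

\noindent\emph{Proof.} For $d=4$, (\ref{eq_mixture}) represents $N$ as a mixture of the functions $(s_t-s)_+^2$. Thus $-N'$ is positive and nonincreasing on $(0,1)$, and so is $(1-s)^{-a}=(1-s)^{1/2}$.

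For $d\geq 5$ we have $a\geq 0$ and $b>1$. Since $B\leq 1-|y|^2$, the integrand defining $N$, extended by zero, is continuously differentiable in $(x,y)$ and has compact support. We substitute $y=rx+z$ and differentiate with respect to $x_1$ at fixed $z$. Applying (\ref{eq_walk}) to the term coming from $(1-|y|^2)^a$, we obtain
\[
-N' = b\,N_{3,a,b-1}+\frac{a\,b\,r^2}{\pi(1-r^2)}\;N_{5,a-1,b-1}.
\]
For $d=5$ the second term is absent. For $d=6$ we have $a-1=-\frac12$, and for $d\geq 7$ we have $a-1\geq 0$. In all cases Lemma \ref{lem_monotone} shows that $-N'(s)/(1-s)^{b-1}$ is positive and nonincreasing. Multiplying by $(1-s)^{1/2}$ proves the lemma.

\medskip

We now finish the proof of (\ref{eq_key}), with $a$ and $N$ as in Lemma \ref{lem_derivative}. The density of $\xi$ is proportional to $(1-x^2)_+^{a+1}$. Hence $-H_q''(x)$ is a fixed positive multiple of $q^3x(1-q^2x^2)_+^a$. Furthermore, $f_{d+4}(x,y;r)$ is proportional to $B(x,y)_+^{d/2}$ with $n=1$. By (\ref{eq_walk}), the inner integral in (\ref{eq_green}) for $h=H_q$, $k=H_1$ equals, up to a positive factor not depending on $q$,
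\[
\Psi(q) := \int_{\RR} q^3x^2\left(1-q^2x^2\right)_+^a N(x^2)\;dx
= \int_0^1 w(s)\,N\left(\frac{s}{q^2}\right)ds,
\]
where $w(s):=s^{1/2}(1-s)^a$. By Lemma \ref{lem_derivative} we can write $-N'=w\cdot m$ on $(0,1)$ with $m$ positive and strictly decreasing. Thus, with $s$ and $t$ ranging over $(0,1)$,
\[
\Psi(q)=\iint_{s<q^2t} w(s)\,w(t)\,m(t)\;ds\;dt.
\]
Let $q>1$. Interchanging $s$ and $t$ in $\Psi(1)-\Psi(1/q)$, we find
\[
\Psi(q)+\Psi(1/q)-2\Psi(1)=\iint_{t<s<q^2t} w(s)\,w(t)\left(m(t)-m(s)\right)ds\;dt>0.
\]
Integration over $r$ in (\ref{eq_green}) gives (\ref{eq_key}).

\subsection{Proof of Theorem \ref{thm_two}}
\label{proof_two}

The function $D(t):=\sin(\pi t/2)-(3t-t^3)/2$ has a zero at $0$ and double zeros at $\pm 1$. Its fifth derivative does not vanish on $(-1,1)$, so by Rolle's theorem there are no further zeros in that interval. Since $D'(0)>0$, we obtain $\varrho_S(C_3)-\varrho_S(C_2)=D(\tau)>0$.

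Now let $\varrho<1/3$, and let $P$ be the Legendre polynomial of degree five. The planar function $(1-|z|^2)_+^{j-1/2}$ has margin proportional to $(1-x^2)_+^j$ for $j=0,1,2$. Hence, for small $\epsilon>0$, there is a rotation invariant probability density of the form
\[
\frac{1}{2\pi}\left(1-|z|^2\right)_+^{-1/2}\left(1+\epsilon\,p(|z|^2)\right),
\]
with $p$ a fixed polynomial, for which $H(x)=(1-\epsilon)x+\epsilon P(x)$ on $[-1,1]$. The terms involving the linear part of $H$ cancel in $\varrho\,\EE(H(X)^2)-\EE(H(X)H(Y))$, because $\EE(Y\,|\,X)=\varrho X$ and vice versa. Therefore
\[
\varrho_S-\varrho=3\epsilon^2\left(\EE(P(X)P(Y))-\varrho\,\EE(P(X)^2)\right).
\]
As $\epsilon\to 0$, the expectations tend to those on the unit sphere of $\RR^3$. By the addition theorem for Legendre polynomials, the bracket tends to
\[
\frac{P(\varrho)-\varrho}{11}=\frac{7}{88}\,\varrho\,(1-\varrho^2)(1-9\varrho^2)>0.
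\]

Finally, for any $Z$, the Fourier series of $\theta\mapsto H(|Z|\cos\theta)$ contains only cosines of odd multiples of $\theta$. By (\ref{eq_hoeffding}) and Parseval's identity,
\[
\varrho_S=\sum_{j\text{ odd}}c_j\cos(j\alpha)\qquad\text{with}\quad c_j\geq 0,\quad\sum_j c_j=1.
\]
If $\alpha=\pi/n$ and $j$ is odd, then $j\alpha$ has distance at least $\alpha$ from $2\pi\mathbb{Z}$. Hence $\varrho_S\leq\varrho$, and the range follows from Theorem \ref{thm_spearman} with $d=3$.

\subsection{Proof of Theorem \ref{thm_tilde}}
\label{proof_tilde}

As before, it suffices to prove the inequalities and the case of equality for finite $d$. We can write $\eta=\varrho\xi+\sqrt{1-\varrho^2}\sqrt{1-\xi^2}\,\zeta$, where $\zeta$ is symmetric, independent of $\xi$, and $0<|\zeta|\leq 1$. Hence
\[
\ell(x):=\EE(\sgn\eta\,|\,\xi=x)
\]
is odd and nondecreasing, with $\ell(0^+)=0$, $\ell(1^-)=1$ and $\EE\,\ell(|\xi|)=\tau$. By (\ref{eq_hoeffding}),
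\[
\tilde{\gamma}=\EE\left(\ell(|\xi|)\,\mathbf{1}_{R|\xi|>R'|\xi'|}+\ell(|\xi'|)\,\mathbf{1}_{R'|\xi'|>R|\xi|}\right).
\]
We condition on the radii, labelled so that $q:=R/R'\geq 1$. The conditional expectation is
\[
\tau+\EE\left(\left(\ell(|\xi'|)-\ell(|\xi|)\right)\mathbf{1}_{|\xi'|>q|\xi|}\right).
\]
The variable $|\xi|$ has a positive density on $(0,1)$. By the listed properties of $\ell$, the second term is positive for every $q$, and strictly smaller for $q>1$ than for $q=1$. This proves the theorem.

For $d=2$, $\ell(|\xi|)$ takes the values $0$ and $1$ only, which gives $\tilde{\gamma}(C_2)=1-(1-\tau)^2$.

\subsection{Proof of Theorem \ref{thm_gini}}
\label{proof_gini}

Let $q\leq 1$ be the ratio of the smaller to the larger of $|Z|$ and $|Z'|$, and put
\begin{align*}
K_q(\theta) & := \arcsin(q\sin\theta)+\arcsin\min\left(1,\frac{\sin\theta}{q}\right),\\
D_q(\theta) & := K_q(\theta)+K_q\left(\frac{\pi}{2}-\theta\right)-\pi.
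\end{align*}
Symmetrizing in $Z$ and $Z'$, we see that the probability in (\ref{eq_gini}) equals $\EE K_q(\theta)/\pi$. Therefore
\begin{equation}
\gamma-\tau=\frac{4}{\pi^2}\,\EE\int_{\alpha/2}^{\pi/4}D_q(\theta)\;d\theta.
\label{eq_ginigap}
\end{equation}
The two summands of $K_q$ are generalized inverses of each other on $[0,\pi/2]$. Hence $\int_0^{\pi/2}K_q=\pi^2/4$ and $\int_0^{\pi/4}D_q=0$. Clearly $D_1=0$.

Let $q<1$ and $0<\theta\leq\pi/4$. As long as $\cos\theta\geq q$, the second summand of $K_q(\pi/2-\theta)$ is constant. There $D_q$ is strictly increasing, because $\arcsin(q\sin\theta)$ is strictly concave on $[0,\pi/2]$. Once $\cos\theta\leq q$, strict convexity of $t\mapsto\arcsin(e^t)$ gives $K_q(\theta)>2\theta$ and $K_q(\pi/2-\theta)>\pi-2\theta$, so $D_q(\theta)>0$. Thus $D_q$ changes sign exactly once, from negative to positive, and the integral in (\ref{eq_ginigap}) is positive. This proves the first assertion, and the second follows from (\ref{eq_path}).

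For $d=\infty$ put $T:=R^2/(R^2+R'^2)$. Given the radii, $(X-X',Y-X')$ is normal with correlation $1-T(1-\varrho)$. The arcsine formula for normal quadrant probabilities gives $\gamma=\frac{2}{\pi}\EE F(T)$, where
\[
F(t):=\arcsin\left(1-t(1-\varrho)\right)-\arcsin\left(1-t(1+\varrho)\right).
\]
With $s_\pm:=(1\pm\varrho)/2$ we compute
\[
F''\left(\tfrac12\right)=4\sqrt{s_+s_-}\left(\sqrt{\frac{s_+}{(1+s_+)^3}}-\sqrt{\frac{s_-}{(1+s_-)^3}}\right).
\]
This has the sign of $(1+\varrho)(3-\varrho)^3-(1-\varrho)(3+\varrho)^3=16\varrho^3>0$. Since $T$ is symmetric about $\frac12$, a radius taking two sufficiently close values gives $\gamma>\frac2\pi F(\frac12)=\gamma(C_\infty)$.

\subsection{Proof of Theorem \ref{thm_invariant}}
\label{proof_invariant}

Since $M-W=\min(u,v,1-u,1-v)$, the probability measure $d\nu:=\frac12(M-W)\,d\mu$ is invariant under the symmetries of the square. Let $\nu_0$ be its mass at the centre; by assumption $\nu_0<1$. The two diagonals carry equal mass, so the main diagonal without the centre has mass at most $(1-\nu_0)/2$.

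Let $C\in\El_\infty(\varrho)$ be the Cauchy copula. Then $\PP(|Z|>x)=(1+x^2)^{-1/2}$ for $x\geq 0$, and the upper $u$-quantile of $X$ is $x_u:=\cot(\pi u)$. We have
\[
\frac{1-\kappa_\mu(C)}{1-\tau}=\int I\;d\nu,\qquad I:=\frac{2\,(M-C)}{(1-\tau)(M-W)},
\]
and $I=1$ at the centre. By exchangeability and radial symmetry, it suffices to study $I$ for $u\leq v\leq 1-u$. There $M-W=u$ and $M-C=\PP(X>x_u,\,Y\leq x_v)$. From (\ref{eq_arc}) and $|X-Y|\leq\alpha|Z|$ we obtain
\[
I(u,v)\leq\frac{\PP\left(|Z|>x_u,\ \alpha|Z|>x_u-x_v\right)}{2u}\leq\frac{\sin(\pi u)}{2u}\leq\frac{\pi}{2}.
\]
The first bound also shows that $I\to 0$ off the main diagonal as $\varrho\to 1$. Hence
\[
\limsup_{\varrho\to 1}\frac{1-\kappa_\mu(C)}{1-\tau}\leq\nu_0+\frac{\pi}{4}(1-\nu_0)<1.
\]
Thus $\kappa_\mu(C)>\tau$ for $\varrho$ close to $1$. Together with (\ref{eq_path}) this proves the theorem.

\end{appendix}

\begin{thebibliography}{99}

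\bibitem[Abdous et al.(2005)]{AGR}
Abdous, B., Genest, C. and R\'emillard, B. (2005). Dependence properties of meta-elliptical distributions. In \emph{Statistical Modeling and Analysis for Complex Data Problems}, Springer, 1--15.

\bibitem[Cap\'era\`a and Genest(1993)]{CG}
Cap\'era\`a, P. and Genest, C. (1993). Spearman's $\rho$ is larger than Kendall's $\tau$ for positively dependent random variables. \emph{Journal of Nonparametric Statistics} 2, 183--194.

\bibitem[Edwards et al.(2005)]{EMT}
Edwards, H.~H., Mikusi\'nski, P. and Taylor, M.~D. (2005). Measures of concordance determined by $D_4$-invariant measures on $(0,1)^2$. \emph{Proceedings of the American Mathematical Society} 133, 1505--1513.

\bibitem[Hall(1982)]{Hall}
Hall, G.~R. (1982). Acute triangles in the $n$-ball. \emph{Journal of Applied Probability} 19, 712--715.

\bibitem[Heinen and Valdesogo(2020)]{HV}
Heinen, A. and Valdesogo, A. (2020). Spearman rank correlation of the bivariate Student $t$ and scale mixtures of normal distributions. \emph{Journal of Multivariate Analysis} 179, 104650.

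\bibitem[Hult and Lindskog(2002)]{HL}
Hult, H. and Lindskog, F. (2002). Multivariate extremes, aggregation and dependence in elliptical distributions. \emph{Advances in Applied Probability} 34, 587--608.

\bibitem[Lindskog et al.(2003)]{LMS}
Lindskog, F., McNeil, A.~J. and Schmock, U. (2003). Kendall's tau for elliptical distributions. In \emph{Credit Risk: Measurement, Evaluation and Management}, Physica-Verlag, 149--156.

\bibitem[McNeil et al.(2022)]{MNS}
McNeil, A.~J., Ne\v{s}lehov\'a, J.~G. and Smith, A.~D. (2022). On attainability of Kendall's tau matrices and concordance signatures. \emph{Journal of Multivariate Analysis} 191, 105033.

\bibitem[Meyer(2009)]{Meyer}
Meyer, C. (2009). The bivariate normal copula. arXiv:0912.2816.

\bibitem[Nelsen(2006)]{Nelsen}
Nelsen, R.~B. (2006). \emph{An Introduction to Copulas}, 2nd edition. Springer.

\bibitem[Plackett(1954)]{Plackett}
Plackett, R.~L. (1954). A reduction formula for normal multivariate integrals. \emph{Biometrika} 41, 351--360.

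\bibitem[Schreyer et al.(2017)]{SPT}
Schreyer, M., Paulin, R. and Trutschnig, W. (2017). On the exact region determined by Kendall's $\tau$ and Spearman's $\rho$. \emph{Journal of the Royal Statistical Society, Series B} 79, 613--633.

\end{thebibliography}

\end{document}
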